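# FLIP ENVELOPES AND THE LOCAL BASIN OF NEAR-CRITICAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a minimum of sharpness $\mathsf S$, the flip coefficient $c$ predicts a period-two orbit of radius $\sqrt{(\eta\mathsf S-2)/c}$ for projected gradient descent (GD). We show that the Euclidean balls with these radii govern full GD. We consider smooth losses with a regular manifold of minima, a simple top Hessian eigenvalue, a near-critical step, and a small initial displacement that excites the top mode. For $c<0$ and sharpness that is not too concave along the manifold, the local basin is, to leading order and up to the fast normal modes, the union of these balls. The nonlinear stability threshold is therefore set by a Moreau envelope of sharpness. For $c>0$ and a nearly linear model with nondegenerate tangent drift, GD leaves an unstable minimum and stops at sharpness $2/\eta-\eta\|\nabla_{\mathcal M}\mathsf S\|^2/(4c)$, to leading order. One trajectory law covers both signs and every drift strength, with dimension-free constants. For additive networks of width $m$ with bounded block derivatives, we obtain the exact order-$1/m$ stability window under negative-flip losses and the exact order-$1/m$ final sharpness gap under soft-label cross-entropy.

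## 1 INTRODUCTION

An interpolating minimum with sharpness $\mathsf S>2/\eta$ is unstable for gradient descent (GD), yet an overparameterized model started next to it often converges to a neighboring minimum. Two nonlinear effects are involved. The flip coefficient damps or amplifies the oscillation across the manifold $\mathcal M$ of minima. The oscillation also pushes the iterates along $\mathcal M$ toward lower sharpness. Which initial points converge when both effects act, and where do they stop?

Anonymous (2027) computes both coefficients for wide additive networks. For one residual and detuning of order $m^{-1/2}$, that work proves that tangent motion stabilizes GD under either flip sign. On this scale the flip coefficient drops out of the limiting dynamics. Other general convergence theorems near the threshold assume a positive coefficient (Gan, 2026a; MacDonald & Vidal, 2026). These results do not determine how large a negative flip the tangent motion can overcome.

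Our main result gives the boundary. Suppose the top eigenvalue is simple, the flip coefficient $c$ is negative, and $\eta\nabla^2_{\mathcal M}\mathsf S\succ-2|c|I$. Remove the rapidly contracting normal components from the initial point to obtain $\widehat\theta_0$. For a near-critical step and a start near $\mathcal M$, Theorem 5.1 identifies

$$\min_{u\in\mathcal M\text{ nearby}}\Big\{\eta\mathsf S(u)+|c|\,\|\widehat\theta_0-u\|^2\Big\}<2$$

as the condition for local convergence. To leading order it is sufficient, and it is necessary when the start excites the top mode. Each stable minimum thus protects a round ball whose radius is the amplitude of its unstable *projected* period-two orbit, and these balls exhaust the local basin.

For $c>0$ the balls surround the unstable minima, and the boundary of their union attracts. In a nearly linear model with nondegenerate drift, GD stops where this boundary meets $\mathcal M$ (Theorem 6.1):

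$$\mathsf S(\theta_\infty)\approx\frac2\eta-\frac{\eta\,\|\nabla_{\mathcal M}\mathsf S\|^2}{4c}.$$

In a wide network with a nonquadratic loss, the loss supplies a flip coefficient of order one, while the squared drift is of order $1/m$. Both laws then give explicit width-dependent constants (Corollary 7.1).

The proof measures time by accumulated squared amplitude. In this clock the base point follows the gradient flow of sharpness, and the squared amplitude solves a linear equation. Apart from a summable transient, the discretization errors are proportional to the clock increment, so the approximation holds for arbitrarily many GD steps. The envelope obeys a closed scalar equation along the limiting system, which preserves its sign.

The results are local. Escape means reaching a fixed distance from $\mathcal M$, after which GD may still converge elsewhere. We do not treat the order-one residual of a random initialization.

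## 2 RELATED WORK

**Self-stabilization.** Lewkowycz et al. (2020) and Cohen et al. (2021) documented training beyond the linear threshold, and Damian et al. (2023) identified the feedback between amplitude and sharpness. Our midpoint and half-step variables are the rod coordinates of Regis & Chewi (2026a,b). Berthier (2026) gives a formal multiscale treatment with progressive sharpening. The conserved ellipse of Anonymous (2027) is the case of our comparison system with zero flip coefficient and affine sharpness.

**Flip coefficients and flat minima.** Mulayoff & Stich (2026) analyze the flip at isolated minima, and Gan (2026a) extends the coefficient to projected GD. The closest general theory is that of MacDonald & Vidal (2026), whose normal form has the same leading structure as our Lemma A.1. They work near Morse–Bott minima of sharpness, assume invariant top fibers and a positive cubic coefficient, and bound the final sharpness. Our trajectory law needs none of these three hypotheses and determines the endpoint. We also obtain the basin for the negative sign.

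**Solvable models.** Zhu et al. (2023) and Ahn et al. (2023) prove convergence slightly below $2/\eta$ in two-parameter models. Song & Yun (2023) and Gan (2026b) quantify the gap for one-example networks and product losses, without our restriction to small detuning. Hofmann (2026) derives a near-edge selection law for two-factor models, and Liang & Montúfar (2025) find the convergence region of scalar factorization. Our formulas apply to general smooth models with any number of residuals.

**Dynamical systems.** Dividing out a vanishing factor is standard for bifurcations without parameters (Liebscher, 2015). Our endpoint equation is an entry–exit relation in the sense of De Maesschalck & Schecter (2016). The new steps are its identification with an envelope in the sense of Moreau (1965) and its transfer to discrete GD.

## 3 SETUP AND THE LOCAL COEFFICIENTS

Let $L=\ell\circ f$ with residual map $f\colon\mathbb R^P\to\mathbb R^n$. Put $F:=\eta L$, so GD is $\theta_{t+1}=\theta_t-\nabla F(\theta_t)$. Fix $y_*$ with $f(y_*)=0$ and a ball $\Omega$ centered at $y_*$. Write $\mathcal M:=f^{-1}(0)\cap\Omega$ and $\mathsf S:=\lambda_{\max}(D^2L)$.

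**Assumption 3.1.** For constants $\Lambda\ge1$ and $0<\beta\le\Lambda$, the radius of $\Omega$ is at least $1/\Lambda$, and:

(a) $f$ is $C^5$ on $\Omega$, with $\|Df\|\le\Lambda$, $Df\,Df^\top\succeq\Lambda^{-1}I$, and $\|D^kf\|\le\beta$ for $2\le k\le5$.

(b) $\ell$ is $C^5$ on the unit ball, with $\nabla\ell(0)=0$, $\eta D^2\ell(0)\succeq\Lambda^{-1}I$, and $\eta\|D^k\ell\|\le\Lambda$ for $1\le k\le5$.

(c) On $\mathcal M$, the second largest eigenvalue of $D^2F$ is at most $2-1/\Lambda$.

All norms are Euclidean operator norms. Unsubscripted constants $C$ and $O(\cdot)$ depend only on $\Lambda$, and in particular not on $P$ or $n$. The parameter $\beta$ measures the nonlinearity of the model and is required to be small only in Sections 6 and 7.

At $y\in\mathcal M$, let $P_T,P_N$ project onto the tangent and normal spaces $T_y,N_y$. Put $H:=D^2F(y)$ and $d:=\eta\mathsf S-2$. Where $|d|\le1/(2\Lambda)$, let $v$ be the unit top eigenvector of $H$, put $z:=D^3F[v,v,\cdot]$, and define

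$$g:=\nabla_{\mathcal M}d=P_Tz,\qquad A:=\nabla^2_{\mathcal M}d,\qquad c:=\tfrac12\langle z,H^\dagger z\rangle-\tfrac16D^4F[v,v,v,v].\tag{1}$$

At $d=0$, $c$ is the coefficient $c_1$ of Gan (2026a) and Anonymous (2027). A star denotes evaluation at $y_*$.

GD starts from $\theta_0=y_*+\nu_*$ with $\nu_*\in N_{y_*}$. Put

$$r:=\|\nu_*\|,\qquad\alpha:=\langle v_*,\nu_*\rangle,\qquad\widehat\theta_0:=y_*+\alpha v_*.$$

The start is *seeded* if $|\alpha|\ge r^{3/2}>0$. This excludes only a thin cusp of displacements nearly orthogonal to $v_*$. For one residual, $\widehat\theta_0=\theta_0$ and every small nonzero displacement is seeded.

Let $y_t$ be a nearest point of $\mathcal M$ to $(\theta_t+\theta_{t+1})/2$. With $v$ oriented continuously, define the half-step, amplitude, and clock by

$$p_t:=\tfrac12(\theta_t-\theta_{t+1}),\qquad a_t:=\langle v(y_t),p_t\rangle,\qquad\tau_t:=\tfrac12\sum_{k<t}a_k^2.$$

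We abbreviate $d(y_t),g(y_t),c(y_t)$ by $d_t,g_t,c_t$.

## 4 ONE TRAJECTORY LAW FOR BOTH FLIP SIGNS

On $T_{y_*}$ put $Q(Y):=d_*+\langle g_*,Y\rangle+\frac12\langle Y,A_*Y\rangle$. The comparison system is

$$Y'=-\nabla Q(Y),\qquad s'=4\big(Q(Y)-c_*s\big),\qquad(Y(0),s(0))=(0,\alpha^2).\tag{2}$$

Write $q(\tau):=Q(Y(\tau))$ and $G(\tau):=\nabla Q(Y(\tau))=e^{-\tau A_*}g_*$. Then $q'=-\|G\|^2$ and

$$e^{4c_*\tau}s(\tau)=\alpha^2+4\int_0^\tau e^{4c_*x}q(x)\,dx.\tag{3}$$

Since $q$ is nonincreasing, $\{s\ge0\}$ is an interval starting at zero. Let $\tau_{\rm e}$ be its right endpoint.

**Proposition 4.1** (Envelope identity). *If $A_*-2c_*I$ is invertible, then*

$$E(\tau):=q-\tfrac12\langle G,(A_*-2c_*I)^{-1}G\rangle-c_*s\quad\text{satisfies}\quad E(\tau)=e^{-4c_*\tau}E(0).\tag{4}$$

*Moreover, $E$ is the critical value of $U\mapsto Q(U)-c_*(\|U-Y\|^2+s)$.*

The zero set of $E$ is therefore the envelope of the spheres with centers $U$ and squared radii $Q(U)/c_*$. It repels for a negative flip and attracts for a positive flip.

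**Theorem 4.2** (Trajectory and endpoint). *Under Assumption 3.1, for every $T\ge1$ there is $\rho_T>0$ with the following property. Let $0<h\le1$ and $0<\rho\le\min\{\rho_T,Th\}$ satisfy*

$$r\le\rho,\qquad\|g_*\|\le\rho/h,\qquad|d_*|\le\rho^2/h.$$

*(i) For every $t$ with $\tau_t\le Th$,*

$$y_t=y_*+Y(\tau_t)+O_T(\rho^2),\qquad a_t^2=s(\tau_t)+O_T(\rho^3),\qquad d_t=q(\tau_t)+O_T(\rho^3/h).$$

*(ii) If $s(\tau')\le-\rho^2/T$ for some $\tau'\le Th$, then GD stays within $O_T(\rho)$ of $y_*$ and converges to some $\theta_\infty\in\mathcal M$.*

*(iii) If in addition the start is seeded, then*

$$\theta_\infty=y_*+Y(\tau_{\rm e})+O_T(\rho^{3/2}),\qquad d(\theta_\infty)=q(\tau_{\rm e})+O_T(\rho^{5/2}/h).$$

*The constants depend only on $T$ and $\Lambda$.*

The scale $h\asymp\rho$ corresponds to drift of order one. There $c_*$ and $A_*$ are negligible, and (2) reduces to the ellipse $q^2+\|g_*\|^2s/2=\text{const}$. At $h=1$ the two effects have equal order. For $A_*=0$ and $\kappa:=\|g_*\|^2/(4c_*)\ne0$, identity (4) gives the final detuning $q_{\rm e}=q(\tau_{\rm e})$ through the Lambert-type equation

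$$(q_{\rm e}+\kappa)\,e^{-q_{\rm e}/\kappa}=(d_*+\kappa-c_*\alpha^2)\,e^{-d_*/\kappa}.$$

## 5 NEGATIVE FLIPS AND THE LOCAL BASIN

For a sufficiently small radius $r_1$ depending only on $\Lambda$, define

$$\overline{\mathsf S}(\theta_0):=\min\Big\{\mathsf S(u)+\frac{|c_*|}{\eta}\|\widehat\theta_0-u\|^2:\ u\in\mathcal M,\ \|u-y_*\|\le r_1\Big\}.$$

By (1), $c_*/\eta$ does not depend on the step, so neither does the function being minimized.

**Theorem 5.1** (The local basin is a union of flip balls). *Under Assumption 3.1, suppose*

$$c_*\le-1/\Lambda,\qquad A_*+2|c_*|I\succeq\Lambda^{-1}I.$$

*For every $\varepsilon>0$ there is $\rho_\varepsilon>0$, depending only on $\varepsilon$ and $\Lambda$, such that the following hold whenever $0<\rho\le\rho_\varepsilon$, $r\le\rho$, and $|d_*|\le\rho^2$.*

*(i) If $\eta\overline{\mathsf S}(\theta_0)\le2-\varepsilon\rho^2$, then GD stays within $O_\varepsilon(\rho)$ of $y_*$ and converges to a point of $\mathcal M$.*

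*(ii) If $\eta\overline{\mathsf S}(\theta_0)\ge2+\varepsilon\rho^2$ and the start is seeded, then GD escapes: some iterate has distance at least $1/C$ from $\mathcal M$.*

*If also $\|g_*\|\le\rho$, then*

$$\eta\overline{\mathsf S}(\theta_0)-2=d_*+|c_*|\alpha^2-\tfrac12\big\langle g_*,(A_*+2|c_*|I)^{-1}g_*\big\rangle+O(\rho^3).\tag{5}$$

Parts (i) and (ii) place no condition on the drift. The condition on $A_*$ keeps the minimization local. It holds near every local minimum of sharpness with negative flip, and whenever $\beta$ is small. The first two terms of (5) form the criterion for projected GD, and the third is the gain from tangent motion.

*Proof sketch.* When $\|g_*\|\gg\rho$, the envelope lies below threshold and $s$ quickly becomes negative. Otherwise $\eta\overline{\mathsf S}-2=E(0)+O(\rho^3)$, and (4) gives $|c_*|s(\tau)\sim E(0)e^{4|c_*|\tau}$. If $E(0)<0$, then $s$ becomes negative. The GD clock cannot reach that time because $a_t^2\ge0$, so $\sum a_t^2<\infty$ and the iterates converge. If $E(0)>0$, then GD enters an invariant cone in which amplitude dominates detuning and drift. Appendix C gives the full proof. □

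For example, take $L(x_1,x_2)=\frac12(1+x_2^2)x_1^2+\frac14x_1^4$ and $\eta=2-\gamma$. To leading order, the stable minima have $x_2^2<\gamma/2$, while the basin is $E:=2x_1^2+x_2^2-\gamma<0$. Expanding one GD step gives $E^+\approx(1+4x_1^2)E$, in agreement with (4).

The sufficient half holds up to a constant without any spectral gap.

**Proposition 5.2** (Protected balls at any multiplicity). *Assume only parts (a) and (b) of Assumption 3.1, with $\Omega$ centered at $u\in\mathcal M$. If $\eta\mathsf S(u)=2-\gamma<2$ and $\|\theta_0-u\|\le\sqrt\gamma/C$, then GD stays within $C\|\theta_0-u\|$ of $u$ and converges to a point of $\mathcal M$.*

## 6 POSITIVE FLIPS AND THE FINAL SHARPNESS

For a positive flip, attraction to the envelope erases the initial detuning. Proving this requires control over an unbounded range of the clock.

**Theorem 6.1** (Final sharpness law). *Let Assumption 3.1 hold with $\Omega$ of radius $1/(\Lambda\beta)$. Suppose $c\ge1/\Lambda$ and $\|g\|\ge\beta/\Lambda$ wherever $|d|\le1/(2\Lambda)$ on $\mathcal M$. There is $\epsilon_1>0$, depending only on $\Lambda$, such that if $\beta\le d_*\le\epsilon_1$ and the start is seeded with $r\le\epsilon_1$, then GD converges to some $\theta_\infty\in\mathcal M$ and*

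$$\eta\mathsf S(\theta_\infty)=2-\frac{\eta^2\|\nabla_{\mathcal M}\mathsf S(\theta_\infty)\|^2}{4c(\theta_\infty)}+O(\beta^3).\tag{6}$$

The displayed gap has exact order $\beta^2$. As a check, consider $l(x_1x_2)$ with $l$ even, $l''(0)=1$, and $l^{(4)}(0)<0$. The substitution $x=\sqrt\eta\,\theta$ gives unit-step GD with $\beta=\eta$. Formula (6) then gives limiting sharpness $2/\eta-3\eta/|l^{(4)}(0)|+O(\eta^2)$, whose coefficient agrees with Song & Yun (2023).

## 7 WIDE ADDITIVE NETWORKS

Fix $n$ and a smooth loss $\ell$ with a nondegenerate minimum at zero. Let

$$f_m(\theta):=\frac1{\sqrt m}\sum_{j=1}^m\psi_j(\theta^{(j)})-b_m,$$

where $b_m$ is the target and the block maps have derivatives of orders one through five bounded globally and uniformly in $j,m$. This includes tanh and Softplus layers with fixed bounded readouts. Put $\mathcal D:=m\|\nabla_{\mathcal M}\mathsf S\|^2$, the tangent functional of Anonymous (2027). With derivatives of $\ell$ evaluated at zero, define the quartic form

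$$\Phi(u):=\tfrac12\big\langle D^3\ell[u,u,\cdot],(D^2\ell)^{-1}D^3\ell[u,u,\cdot]\big\rangle-\tfrac16D^4\ell[u,u,u,u].$$

**Corollary 7.1** (Exact width constants). *Let $y_*$ be interpolants at which the smallest kernel eigenvalue, the top Hessian gap, and $\mathcal D$ are bounded away from zero uniformly in $m$. Run GD from $y_*+\alpha v_*$, $\alpha\ne0$, with $\eta\mathsf S(y_*)=2+\delta$.*

*(i) Suppose $\Phi$ is negative definite, as for $\ell(x)=\sum_i\cosh x_i$. Fix $\delta_0$, $\alpha_0$, and $\varepsilon>0$, and let $\delta=\delta_0/m$, $\alpha=\alpha_0/\sqrt m$. For large $m$, GD converges if*

$$\delta_0+|c_*|\alpha_0^2-\frac{\eta^2\mathcal D(y_*)}{4|c_*|}$$

*is at most $-\varepsilon$, and escapes if it is at least $\varepsilon$.*

*(ii) Suppose $\Phi$ is positive definite. There is a width-independent $\delta_1>0$ such that, for fixed $0<\delta\le\delta_1$, $|\alpha|\le\delta_1$, and large $m$, GD converges and*

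$$\mathsf S(\theta_\infty)=\frac2\eta-\frac{\eta\,\mathcal D(\theta_\infty)}{4c(\theta_\infty)\,m}+O(m^{-3/2}).$$

*(iii) Softmax cross-entropy with strictly positive target probabilities, viewed as a function of logit differences, has positive definite $\Phi$.*

Gan (2026a) asks why practical minima have positive flip coefficients. Part (iii) explains the sign for this class of models, with any number of classes. For the squared loss, $\Phi=0$ and both coefficients are of order $1/m$ (Anonymous, 2027). The two effects then typically compete only at order-one detuning, which lies outside our local theory.

## A THE PAIRED UPDATE

In the appendices, $|\cdot|$ also denotes vector and operator norms, and $\Omega'$ is the ball concentric with $\Omega$ of half its radius. A superscript $+$ denotes the next step and $\Delta$ the one-step increment.

### A.1 Geometry of the manifold

Fix $y\in\mathcal M\cap\Omega'$. The constants in the implicit-function theorem involve only operator norms. Hence, within distance $1/C$ of $y$, the manifold is a graph $\{y+U+\phi(U)\}$ over $T_y$, with

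$$\phi(0)=0,\qquad D\phi(0)=0,\qquad|D^2\phi|+|D^3\phi|\le C\beta.$$

For $U\in T_y$ and $x$ in this neighborhood, each chain-rule term of $D^kF(x)[U,\cdots]$ contains either $Df(x)U=O(\beta|U|)$ or a higher derivative of $f$. Thus

$$|D^kF(x)[U,\cdots]|\le C\beta|U|,\qquad3\le k\le5.\tag{7}$$

On $\mathcal M$ we have $H=\eta Df^\top D^2\ell(0)Df$. Its nonzero eigenvalues are at least $\Lambda^{-2}$, and its first three derivatives are $O(\beta)$. Where $|d|\le1/(2\Lambda)$, the resolvent formula for spectral projectors gives the same derivative bounds for $d,v,P_T,H^\dagger$. With (7), this also gives $\nabla_{\mathcal M}c=O(\beta)$.

Let $\nu\in N_y$ and $\sigma$ be small, and let $y^+=y+U+\phi(U)$ be nearest to $y+\nu-\sigma$. Stationarity reads

$$U+P_T\sigma=D\phi(U)^\top\big(\nu-P_N\sigma-\phi(U)\big).$$

The last factor has norm at most $|\nu|+|\sigma|$. Therefore $|U|\le2|P_T\sigma|$ and

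$$y^+=y-P_T\sigma+O\big(\beta(|\nu|+|\sigma|)\,|P_T\sigma|\big).\tag{8}$$

### A.2 Midpoint identities

Drop the time index and write the midpoint as $y+\nu$ with $\nu\in N_y$. Then $\theta=y+\nu+p$, $\theta^+=y+\nu-p$, $p=\frac12\nabla F(\theta)$, and $p^+=\frac12\nabla F(\theta^+)$. The next midpoint is $y+\nu-\sigma$, where $\sigma:=p+p^+$.

Put $F_k:=D^kF(y)$. For small $\nu$ and $p$, expand the two gradients about the midpoint and then about $y$:

$$\sigma=H\nu+\tfrac12F_3[p,p]+O(|\nu|^2+|p|^4),\tag{9}$$

$$p-p^+=Hp+F_3[\nu,p]+\tfrac16F_4[p,p,p]+O(|p||\nu|^2+|p|^4).\tag{10}$$

By (7), the tangent part of the remainder in (9) carries an extra factor $\beta$. Equation (10) and the normal part of (9) give

$$|p^+|+|\sigma|\le C|p|,\qquad|\nu|\le C(|\sigma|+|p|^2)\le C|p|.\tag{11}$$

Since $P_TH=0$, we also have $|P_Tp|+|P_T\sigma|\le C|p|^2$. Equations (7)–(11) do not use the spectral gap.

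### A.3 Amplitude and base point

Call a run *regular through $t$* if $|a_k|,|d_k|\le\epsilon_0$ and $y_k\in\Omega'$ for all $k\le t$.

**Lemma A.1** (Paired update). *There are $\epsilon_0,\lambda\in(0,1)$, depending only on $\Lambda$, such that for $r,|d_*|\le\epsilon_0$,*

$$y_0=y_*+O(\beta r^2),\qquad a_0=(1+d_*/2)\alpha+O(r^2).$$

*Put $e_t:=r\lambda^t$ and $\xi_t:=a_t^2(|d_t|+a_t^2)+e_t(|a_t|+e_t)$. If the run is regular through $t$, then $|\theta_t-y_t|\le C(|a_t|+e_t)$ and*

$$a_{t+1}=-a_t(1+d_t-c_ta_t^2)+O(\xi_t),\tag{12}$$

$$y_{t+1}=y_t-\tfrac12a_t^2g_t+O\big(\beta|a_t|^3|g_t|+\beta\xi_t\big).\tag{13}$$

*Proof.* Initially $p_0=\frac12H_*\nu_*+O(r^2)$, with tangent part $O(\beta r^2)$. Apply (8) with $\nu=\nu_*$ and $\sigma=p_0$ to obtain the initial values.

We argue by induction, with $\nu,p=O(\epsilon_0)$ at the current step. Decompose $p=av+w+p_T$, where $w\in N_y\cap v^\perp$ and $p_T\in T_y$. Since $p_T=O(|p|^2)$, we have $|p|\le C(|a|+|w|)$. Put

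$$\zeta:=a^2(|d|+a^2)+|w|(|a|+|w|).$$

*Normal offset.* By (10),

$$P_N\sigma=-dav+(2I-H)w+O(|p||\nu|+|p|^3).$$

Substitute this and $F_3[p,p]=a^2z+O(|p|(|w|+|p_T|))$ into the normal part of (9). Absorbing the small multiples of $|\nu|$ gives $|\nu|\le C(|d||a|+a^2+|w|)$. A second substitution gives

$$\nu=-\tfrac12a^2H^\dagger z+O\big(|a|(|d|+a^2)+|w|\big),\qquad|\nu|^2+|p|^4\le C\zeta.\tag{14}$$

*Base point.* The tangent part of (9) is

$$P_T\sigma=\tfrac12a^2g+O\big(\beta(|p||p_T|+\zeta)\big).$$

Since $2p_T=P_T\sigma+P_T(p-p^+)$, equation (10) gives $|p_T|\le C(a^2|g|+|p||\nu|+|p|^3+\zeta)$. Hence $|p||p_T|\le C(|a|^3|g|+\zeta)$. Now (8) yields (13) with $\zeta$ in place of $\xi_t$. In particular $|y^+-y|\le C|p|^2$.

*Amplitude.* Pair (10) with $v$ and use (14):

$$\langle v,p^+\rangle=-(1+d)a-a\langle z,\nu\rangle-\tfrac16a^3F_4[v,v,v,v]+O(\zeta)=-a(1+d-ca^2)+O(\zeta).$$

We have $|v^+-v|\le C|p|^2$, $\langle v^+-v,v\rangle=-\frac12|v^+-v|^2$, and $p^+=-av+O(|d||a|+|w|+|p|^2)$. Replacing $v$ by $v^+$ therefore costs $O(\zeta)$. This is (12) with $\zeta$ in place of $\xi_t$.

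*Fast normal modes.* On $N_y\cap v^\perp$, the norm of $I-H$ is at most $1-\Lambda^{-2}$. With $b:=a^2(|d|+|a|)$, equation (10) and the $O(|p|^2)$ change of the projector give

$$|w^+|\le(1-\Lambda^{-2}+C\epsilon_0)|w|+Cb.$$

The preceding steps give $\big||a^+|-|a|\big|\le C\epsilon_0(|a|+|w|)$ and $|d^+-d|\le C(a^2+|w|^2)$. Consequently $|b^+-b|\le C\epsilon_0(b+|w|)$. Put $\lambda:=1-\Lambda^{-2}/2$. Choosing first $K$ large and then $\epsilon_0\le1/K$ small gives

$$|w^+|-Kb^+\le\lambda(|w|-Kb).$$

Thus $|w_t|\le Kb_t+Ce_t$, which implies $\zeta\le C\xi_t$ and $|p_t|\le C(|a_t|+e_t)$. By (11), the last bound controls $\theta_t-y_t$, $p^+$, and $\nu^+$, and closes the induction. □

Two consequences will be used repeatedly:

$$\Delta(a^2)=2a^2(d-ca^2)+O\big(a^2(|d|+a^2)(|d|+|a|)+e(|a|+e)^2\big),\qquad|\Delta y|\le C\beta(a^2+e^2).\tag{15}$$

**Lemma A.2** (A bounded clock implies convergence). *For $\epsilon_0$ sufficiently small, suppose the run is always regular and $\tau_\infty<\infty$. Then $\theta_t$ and $y_t$ converge to a common point $\theta_\infty\in\mathcal M$. If the start is seeded, then $d(\theta_\infty)\le0$.*

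*Proof.* By (15) the increments of $y_t$ are summable, and $\theta_t-y_t\to0$.

For a seeded start, $|a_t|\ge\frac12r^{3/2}\lambda^{t/2}$ holds at $t=0$. Whenever it holds, (12) gives

$$|a_{t+1}|/|a_t|=1+d_t+O(|a_t|+r^{1/2}\lambda^t)\ge\lambda^{1/2}.$$

It therefore holds for all $t$, and the ratio tends to $1+d(\theta_\infty)$. Since $a_t\to0$, this limit is at most one. □

## B PROOF OF THE TRAJECTORY LAW

### B.1 The envelope identity

*Proof of Proposition 4.1.* Put $R:=(A_*-2c_*I)^{-1}$. From $G'=-A_*G$ and $A_*R=I+2c_*R$,

$$E'=-|G|^2+\langle G,A_*RG\rangle-4c_*(q-c_*s)=2c_*\langle G,RG\rangle-4c_*(q-c_*s)=-4c_*E.$$

The stated quadratic function is stationary at $U=Y-RG$, where its value is $E$. □

### B.2 Tracking and exit

*Proof of Theorem 4.2.* Here $P_T$ is the tangent projector at $y_*$. Put

$$X_t:=\frac{y_t-y_*}\rho,\qquad\widehat s_t:=\frac{a_t^2}{\rho^2},\qquad\delta_t:=\frac{a_t^2}{2h},\qquad\widehat Q(X):=\frac h{\rho^2}Q(\rho P_TX).$$

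The coefficients of $\widehat Q$ are bounded by $C$. In the time $\tau/h$, the pair $(Y/\rho,s/\rho^2)$ solves

$$X'=-\nabla\widehat Q(X),\qquad\widehat s\,'=4\big(\widehat Q(X)-hc_*\widehat s\,\big).\tag{16}$$

This solution is bounded on $[0,T+1]$ by a constant depending only on $T$ and $\Lambda$. Stop the run when $(X_t,\widehat s_t)$ exceeds that bound by one. Before then, Taylor expansion in the graph chart at $y_*$ gives

$$d_t=Q(\rho P_TX_t)+O_T(\rho^3),\qquad g_t=\nabla Q(\rho P_TX_t)+O_T(\rho^2/h).\tag{17}$$

Since $\rho\le Th$, both $d_t$ and $\delta_t$ are $O_T(\rho)$, and the run is regular. Equations (13) and (15) become

$$\Delta X_t=-\delta_t\nabla\widehat Q(X_t)+O_T\big(\rho(\delta_t+\lambda^t)\big),$$

$$\Delta\widehat s_t=4\delta_t\big(\widehat Q(X_t)-hc_*\widehat s_t\big)+O_T\big(\rho(\delta_t+\lambda^t)\big).$$

These are Euler steps of length $\delta_t$ for (16). The error $D_t$ against the solution at time $\tau_t/h$ satisfies

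$$D_{t+1}\le(1+C_T\delta_t)D_t+C_T\rho(\delta_t+\lambda^t),\qquad D_0\le C_T\rho.$$

While $\sum_{k<t}\delta_k\le T+1$, Gronwall's inequality gives $D_t\le C_T\rho$, regardless of the number of steps. The stopping bound is therefore never reached, and (i) follows.

For (ii), suppose $\tau_t\le\tau'<\tau_{t+1}$. Then $\widehat s_t\le-1/T+O_T(\rho)<0$, which is impossible. Thus $\tau_\infty\le\tau'$, and Lemma A.2 gives convergence.

For (iii), work in the normalized units of (16). Part (i) and Lemma A.2 give

$$|s(\tau_\infty)|\le C_T\rho,\qquad q(\tau_\infty)\le C_T\rho.$$

Let $I$ be the left side of (3), regarded as a function of $\omega=\int_0^\tau e^{4hc_*x}dx$. This time change is bi-Lipschitz with constants $C_T$, and $dI/d\omega=4q$. Since $I(0)\ge0$ and $s(\tau')\le-1/T$, we have $q(\tau')\le-\kappa_T$ for some constant $\kappa_T>0$.

If $q(0)\le-\kappa_T/2$, then $I$ has slope at most $-2\kappa_T$, so $|\tau_\infty-\tau_{\rm e}|\le C_T\rho$.

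Otherwise $q$ drops by at least $\kappa_T/2$ on $[0,T]$. The norm of $G$ varies there by a factor at most $e^{CT}$, so $q'=-|G|^2\le-1/C_T$ throughout. Hence $I$ is strongly concave. At each of $\tau_\infty$ and $\tau_{\rm e}$, its value is $O_T(\rho)$ and its slope is at most $C_T\rho$. Expanding from the earlier point to the later one gives $|\tau_\infty-\tau_{\rm e}|^2\le C_T\rho$.

In both cases, returning to the original units in (i) proves (iii). □

## C PROOFS OF THE BASIN LAWS

### C.1 The exact boundary

*Proof of Theorem 5.1.* Write $k:=|c_*|$. For $u=y_*+U+\phi(U)$,

$$d(u)+k|\widehat\theta_0-u|^2=Q(U)+k(|U|^2+\alpha^2)+O(|U|^3+\rho|U|^2).\tag{18}$$

Let $K\ge1$ be a large constant depending only on $\Lambda$.

*Strong drift.* Suppose $|g_*|\ge K\rho$. At $U=-\rho g_*/|g_*|$, expression (18) is at most $(C-K)\rho^2<0$, so the hypothesis of (ii) cannot hold.

Take $h:=\rho/|g_*|\le1/K$, which satisfies $\rho\le Ch$. The normalized gradient $\nabla\widehat Q(0)$ has length one, while $\widehat Q(0)$, $D^2\widehat Q$, and $hc_*$ are $O(h)$. The solution of (16) thus has $\widehat s(2)\le1-8+O(h)\le-1$. Theorem 4.2(ii) proves (i).

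*Weak drift.* Suppose $|g_*|\le K\rho$. For $r_1$ and $\rho$ small, (18) is at least $-\rho^2-K\rho|U|+|U|^2/(4\Lambda)$, and at $U=0$ it is at most $C\rho^2$. Its minimizers, and the minimizer of its quadratic part, therefore have $|U|\le C\rho$. By Proposition 4.1,

$$\eta\overline{\mathsf S}(\theta_0)-2=E(0)+O(\rho^3),$$

which proves (5).

The hypothesis on $A_*$ gives $|G(\tau)|\le K\rho\,e^{(2k-1/\Lambda)\tau}$, and $2k-1/\Lambda\ge1/\Lambda$. Integration and (4) give

$$|q|+|G|^2+|Y|^2\le C\rho^2e^{(4k-2/\Lambda)\tau},\qquad ks(\tau)=e^{4k\tau}\big(E(0)+O(\rho^2e^{-2\tau/\Lambda})\big).\tag{19}$$

We apply Theorem 4.2 with $h=1$ and scale $K\rho$. In case (i), $E(0)\le-\varepsilon\rho^2/2$. Then $s(T)\le-K^2\rho^2$ for some $T=T(\varepsilon,\Lambda)$, and convergence follows.

*Entrance to the escape cone.* In case (ii), $E(0)\ge\varepsilon\rho^2/2$. By (19), choose $T=T(\varepsilon,\Lambda)\ge1$ so that on $[T,T+1]$ the comparison solution satisfies, with a factor two to spare,

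$$s\ge\rho^2,\qquad|d|\le\frac s{4\Lambda},\qquad|g|^2\le\frac s{4\Lambda^2},\qquad|y-y_*|^2\le s,\tag{20}$$

where $(d,g,y-y_*)$ stands for $(q,G,Y)$.

Suppose the GD clock never exceeds $T$. Theorem 4.2(i) and Lemma A.2 then give $s(\tau_\infty),q(\tau_\infty)\le C_T\rho^3$. Since $A_*+2kI\succ0$, this implies $E(\tau_\infty)\le C_T\rho^3$. For small $\rho$, it contradicts $E(\tau_\infty)\ge E(0)$.

At the first time $t_1$ with $\tau_{t_1}>T$, tracking and (17) give (20) for GD, with $s=a_{t_1}^2$. Also $t_1\ge1/(C_T\rho^2)$, so $e_t\le\rho^3$ for all $t\ge t_1$.

*Invariance of the cone.* Suppose (20) holds with $s=a_t^2\le s_1$, where $s_1$ is a small constant depending only on $\Lambda$. The run is then regular and $e_t\le|a_t|^3$. Put $\delta:=s/2$ and $\Gamma:=4k-3/(2\Lambda)\ge5/(2\Lambda)$.

Equations (13) and (15) give $\Delta y=-\delta g+O(\delta s)$ and

$$s^+\ge s\big(1+\delta(4k-1/\Lambda-C\sqrt s)\big)\ge s(1+\Gamma\delta).$$

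We have $\nabla_{\mathcal M}|g|^2=2Ag$ and $A(y)\succeq-(2k-1/\Lambda+C\sqrt s)I$. Therefore

$$|g^+|^2\le\big(1+\delta(4k-2/\Lambda)\big)|g|^2+C\delta s^{3/2}\le\frac{s(1+\Gamma\delta)}{4\Lambda^2},$$

$$|d^+|\le|d|+\delta\big(|g|^2+Cs^{3/2}\big)\le\frac{s(1+\Gamma\delta)}{4\Lambda},$$

$$|y^+-y_*|\le\sqrt s\,\Big(1+\frac\delta{2\Lambda}+C\delta\sqrt s\Big)\le\sqrt{s(1+\Gamma\delta)}.$$

Thus (20) persists, and $s$ grows by at least $\Gamma\rho^4/2$ per step until it exceeds $s_1$. At that time $|\nabla F(\theta_t)|\ge2\sqrt{s_1}$, so $\operatorname{dist}(\theta_t,\mathcal M)\ge1/C$. □

### C.2 Arbitrary multiplicity

*Proof of Proposition 5.2.* Put $V:=|y-u|^2+\frac12|p|^2$ and $B:=2I-H(u)\succeq\gamma I$. Initially $V\le R^2$, where $R:=C|\theta_0-u|$. Assume this bound at the current step. The offset $\nu$ is $O(R)$ by (11) at the preceding step.

We have $P_N(y-u)=O(R^2)$ and $H(y)-H(u)=F_3[y-u]+O(R^2)$. Equations (8), (9), and (11) therefore give

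$$\Delta|y-u|^2=-\langle p,(H(y)-H(u))p\rangle+O(R|\sigma|^2+R^2|p|^2).$$

By (10) and (11),

$$\tfrac12\Delta|p|^2=\tfrac12|\sigma|^2-\langle\sigma,p\rangle=\tfrac12|\sigma|^2-\langle p,(2I-H(y))p\rangle+O(R|p||\sigma|+R^2|p|^2).$$

The Hessian $H(y)$ cancels in the sum.

Put $x^2:=\langle p,Bp\rangle$. On $N_u$ we have $B\preceq(2-\Lambda^{-2})I$, and the component of $p$ in $T_u$ is $O(R|p|)$. Since $\sigma=Bp+O(R|p|)$, it follows that $|\sigma|\le\sqrt{2-\Lambda^{-2}}\,x+CR|p|$. Young's inequality gives

$$\Delta V\le-\frac{x^2}{2\Lambda^2}+C(Rx^2+R|p|x+R^2|p|^2)\le-\Big(\frac\gamma{4\Lambda^2}-CR^2\Big)|p|^2.$$

For $R^2\le\gamma/C$, the bound $V\le R^2$ persists and $\sum|p_t|^2<\infty$. Finally, $|\Delta y|\le C|p|^2$ and $|\theta-y|\le C|p|$ give convergence. □

## D PROOF OF THE FINAL SHARPNESS LAW

*Proof of Theorem 6.1.* Choose a small $\epsilon_2\le\epsilon_0$ and then $\epsilon_1\ll\epsilon_2^2$. Stop the run when $|a_t|$ or $|d_t|$ exceeds $\epsilon_2$, or when $y_t$ leaves $\Omega'$. At each step put $s:=a^2$, $\delta:=s/2$, and

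$$\mathcal E:=d+\frac{|g|^2}{4c}-cs.$$

Since $g$, $A$, and $\nabla_{\mathcal M}c$ are $O(\beta)$, equations (13) and (15) give

$$\Delta d=-\delta|g|^2+O\big(\beta^2\delta(\beta|a|+|d|+s)+\beta^2e\big),\tag{21}$$

as well as $\Delta(|g|^2/4c)=O(\beta^3(\delta+e))$ and $\Delta c=O(\beta^2(\delta+e))$. Together with the formula for $\Delta s$ in (15), these yield

$$\mathcal E^+=(1-4c\delta)\mathcal E+O\big(\delta(|d|+s+\beta^2)^{3/2}+e\big).$$

*Attraction.* Put $\omega:=|d|+K\beta^2$ with $K\ge1$. Then $s\le C(|\mathcal E|+\omega)$. Absorbing $|\mathcal E|^{3/2}$ by the choice of $\epsilon_2$ gives

$$|\mathcal E^+|\le(1-3\delta/\Lambda)|\mathcal E|+C_1\delta\omega^{3/2}+Ce.$$

By (21), $|\Delta\omega|\le C\beta^2(\delta+e)$. For $K$ large, this implies $(\omega^+)^{3/2}\ge(1-\delta/\Lambda)\omega^{3/2}-Ce$. Hence $Z:=|\mathcal E|-\Lambda C_1\omega^{3/2}$ satisfies

$$Z^+\le(1-2\delta/\Lambda)Z+Ce.$$

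For small $\epsilon_2$ we have $e^{2\tau_{t+1}/\Lambda}\le C\lambda^{-t/2}$. The terms $e_t=r\lambda^t$ therefore remain summable after weighting. Since $|\mathcal E_0|+r\le C\epsilon_1$,

$$|\mathcal E_t|\le C(|d_t|+\beta^2)^{3/2}+C\epsilon_1e^{-2\tau_t/\Lambda}.\tag{22}$$

*Confinement.* The drift floor and (21) give

$$d_t\le2\epsilon_1-\frac{\beta^2\tau_t}{2\Lambda^2}.$$

On the other hand, $s_t\ge0$ gives $d_t\ge-|\mathcal E_t|-C\beta^2$. With (22), we obtain successively

$$|d_t|+s_t\le C\epsilon_1,\qquad\tau_t\le C\epsilon_1/\beta^2,\qquad|y_t-y_*|\le C\beta(\tau_t+1)\le C\epsilon_1/\beta.$$

These bounds also hold at a first stopping time, and for small $\epsilon_1$ they exclude it. Lemma A.2 gives convergence and $d_\infty:=d(\theta_\infty)\le0$.

*Endpoint.* Summing (21) gives $\beta\le d_*\le C\beta^2(\tau_\infty+1)$, so $e^{-2\tau_\infty/\Lambda}\le C\beta^3$. Since $s_t\to0$, inequality (22) becomes

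$$\Big|d_\infty+\frac{|g(\theta_\infty)|^2}{4c(\theta_\infty)}\Big|\le C\big(|d_\infty|^{3/2}+\beta^3\big).$$

As $d_\infty$ is small, this first gives $|d_\infty|\le C\beta^2$ and then (6). □

## E PROOF OF THE WIDTH CONSTANTS

*Proof of Corollary 7.1.* Blockwise differentiation gives $|Df_m|=O(1)$ and $|D^kf_m|=O(m^{-1/2})$ for $2\le k\le5$. We may thus take $\beta$ to be a constant multiple of $m^{-1/2}$.

Write $J:=Df_m$, $K:=JJ^\top$, and $W:=D^2\ell(0)$. On $\mathcal M$, the sharpness is the top eigenvalue of $W^{1/2}KW^{1/2}$. Let $\mathbf e$ be its unit eigenvector and put

$$\chi_j:=\nabla\big|D\psi_j^\top W^{1/2}\mathbf e\big|^2,\qquad U:=\frac1m\sum_jD\psi_j\,\chi_j,$$

where $\mathbf e$ is held fixed in the differentiation. The gradient of that eigenvalue has blocks $\chi_j/m$. Tangent projection, as in Proposition 4.2 of Anonymous (2027), gives

$$K=\frac1m\sum_jD\psi_jD\psi_j^\top,\qquad\mathcal D=\frac1m\sum_j|\chi_j|^2-U^\top K^{-1}U.$$

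An average of uniformly Lipschitz block functions changes by $O(|\theta-\theta'|/\sqrt m)$. The lower bounds on the kernel, the gap, and $\mathcal D$ therefore persist on a ball whose radius is a small multiple of $\sqrt m$. On this ball Assumption 3.1 holds with a width-independent $\Lambda$, and $|g|=\eta\sqrt{\mathcal D/m}\asymp\beta$.

Put $u:=Jv$, whose norm is bounded above and below. The chain rule gives

$$z=\eta J^\top D^3\ell[u,u,\cdot]+O(\beta),\qquad D^4F[v,v,v,v]=\eta D^4\ell[u,u,u,u]+O(\beta).$$

Since $JH^\dagger J^\top=(\eta W)^{-1}$, we obtain $c=\eta\Phi(u)+O(\beta)$. If $\Phi$ is definite, $c$ thus has its sign and is bounded away from zero.

Part (i) follows from Theorem 5.1 and (5), with $\rho$ a large multiple of $m^{-1/2}$ and $A_*=O(\beta)$. Part (ii) follows from Theorem 6.1.

For (iii), $\Phi$ is a sum over examples, so consider one example with target distribution $\pi$. View the logit residual $x$ as a function on the classes, modulo constants. Up to an additive constant, the loss is $\log\mathbb E_\pi e^x-\mathbb E_\pi x$. Its derivatives of order at least two at zero are cumulants.

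Let $\widetilde u:=u-\mathbb E_\pi u$ and $\mu_k:=\mathbb E_\pi\widetilde u^k$. Then $D^2\ell$ is the covariance form, $D^3\ell[u,u,x]=\operatorname{Cov}_\pi(\widetilde u^2,x)$, and $D^4\ell[u,u,u,u]=\mu_4-3\mu_2^2$. Therefore

$$\Phi(u)=\tfrac12(\mu_4-\mu_2^2)-\tfrac16(\mu_4-3\mu_2^2)=\tfrac13\mu_4,$$

which is positive unless $u$ is constant. □
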